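# Sharp smoothness conditions for root-$n$ convergence of the monotone MLE in $s$-sample biased sampling models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Ling, Sit and Yam (2018) proved that the maximum likelihood estimator (MLE) of a decreasing density $g$ from $s$ biased samples estimates the normalizing constants at rate $\sqrt n$ when the weight functions are Lipschitz. We determine how far this extends on the Hölder scale. Suppose that $g$ and $-g'$ are bounded away from zero and infinity on $[0,1]$, that $g'$ is $\beta$-Hölder, and that the weights are positive and $\alpha$-Hölder. For $s\ge2$, the $\sqrt n$-rate holds in every such model if and only if $\alpha\ge1/4$ and $\alpha+\beta\ge1/2$. If only one nonconstant weight function is used, the condition $\alpha\ge1/4$ disappears. The same criteria govern the estimated distribution function. For $\alpha,\beta>0$ we find the exact worst-case rate below these thresholds, and attain it with examples that do not depend on $n$. In particular, even for a linear density, the monotone MLE of the distribution function can be $\sqrt n$-consistent from each of two samples separately and polynomially slower from the two together.

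*Keywords and phrases:* bias expansion, Grenander estimator, Kiefer–Wolfowitz theorem, linear functionals, $s$-sample biased sampling, Weierstrass function.

## 1. Introduction

### 1.1. Background and Problem Formulation

Let $g$ be a decreasing density on $[0,1]$ with distribution function $G$, and let $w_1,\dots,w_s$ be known positive functions. We observe $s$ independent samples. The $i$th consists of $n_i$ independent variables $X_{ij}$ with density $f_i=w_ig/\mu_i$, where $\mu_i=\int w_ig$. Put $n=\sum_i n_i$.

Without a shape constraint, the MLE $\check G_n$ of $G$ is due to Vardi (1985). For weights bounded away from zero and infinity, Gill, Vardi and Wellner (1988) showed that it is asymptotically efficient. In particular, with $\check\mu_i=\int w_i\,d\check G_n$,
$$\|\check G_n-G\|_\infty=O_p(n^{-1/2}),\qquad \check\mu_i-\mu_i=O_p(n^{-1/2}).\tag{1.1}$$
No smoothness is needed for this.

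The monotone MLE $\hat g_n$ maximizes
$$L_n(k)=\prod_{i=1}^s\prod_{j=1}^{n_i}\frac{k(X_{ij})}{\int w_ik}$$
over decreasing densities $k$. Write $\hat G_n$ for its distribution function and $\hat\mu_i=\int w_i\hat g_n$. El Barmi and Nelson (2002) treated $s=1$ by a change of variable. Chan, Ling, Sit and Yam (2018) obtained the pointwise limit law for general $s$. Their central step, Proposition 5.8, is that $\hat\mu_i-\mu_i=O_p(n^{-1/2})$, and it is proved for Lipschitz weights.

In view of (1.1), one might expect that smoothness of the weights only serves the proof. We show that some smoothness is necessary, and find how much. Define
$$d_n^\mu=\max_i|\hat\mu_i-\check\mu_i|,\qquad d_n^G=\|\hat G_n-\check G_n\|_\infty.$$
Call the design *simple* if all its nonconstant weight functions coincide. This includes $s=1$, and a biased sample combined with an unbiased one. Assumptions 2.1 below require positive limiting sampling fractions, positive $\alpha$-Hölder weights, and a density with $g$ and $-g'$ bounded away from zero and infinity and $g'$ $\beta$-Hölder.

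**Theorem 1.1.** *Under Assumptions 2.1, let $\rho=\alpha+\beta$ if the design is simple, and $\rho=\alpha+\min(\alpha,\beta)$ otherwise. Then*
$$d_n^\mu+d_n^G=\begin{cases}O_p(n^{-(1+\rho)/3}),&\rho\le1/2,\\ o_p(n^{-1/2}),&\rho>1/2.\end{cases}$$

Our main result is that the first bound is attained in both kinds of design.

**Theorem 1.2.** *Fix sample sizes satisfying Assumption 2.1(A).*

*(i) Let $s\ge2$ and $0<\alpha\le1/4$. For every $g$ satisfying Assumption 2.1(B) with some $\beta>\alpha$, there are positive $\alpha$-Hölder weights and $c>0$ such that*
$$\mathbb P\big(\min(d_n^\mu,d_n^G)\ge c\,n^{-(1+2\alpha)/3}\big)\to1.$$

*(ii) Let $s\ge1$, $\alpha,\beta>0$ and $\alpha+\beta\le1/2$. There are a density and a simple design satisfying Assumptions 2.1, and $c>0$, such that*
$$\mathbb P\big(\min(d_n^\mu,d_n^G)\ge c\,n^{-(1+\alpha+\beta)/3}\big)\to1.$$

*In both parts, the density and the weights do not depend on $n$.*

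**Corollary 1.3.** *Fix $s\ge2$, $\alpha\in(0,1]$ and $\beta\in[0,1]$. The bound $\max_i|\hat\mu_i-\mu_i|=O_p(n^{-1/2})$ holds in every model satisfying Assumptions 2.1 if and only if*
$$\alpha\ge1/4\quad\text{and}\quad\alpha+\beta\ge1/2.$$
*Among simple designs, with any $s\ge1$, the necessary and sufficient condition is $\alpha+\beta\ge1/2$. Both statements also hold for $\|\hat G_n-G\|_\infty$.*

The assumptions of Chan et al. (2018) correspond to $\alpha=1$ and $\beta=0$. Under their conditions on $g$, the Lipschitz exponent in their Proposition 5.8 can therefore be lowered to $1/2$ and no further.

### 1.2. An Example

For $0<\nu<1$, consider the $\nu$-Hölder Weierstrass functions
$$\mathsf C_\nu(x)=\sum_{k\ge0}2^{-k\nu}\cos(2^kx),\qquad \mathsf S_\nu(x)=\sum_{k\ge0}2^{-k\nu}\sin(2^kx).$$
Take $g(x)=3/2-x$, $\alpha=1/10$, and two samples of equal size with weights
$$e^{-\mathsf S_\alpha}\{1\pm\varepsilon(\mathsf C_\alpha-c_0)\}.$$
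Here $\varepsilon>0$ is small and $c_0$ is chosen so that $\mu_1=\mu_2$. By Theorem 1.1, the monotone MLE from either sample estimates $G$ with error $O_p(n^{-1/2})$. By Theorem 1.1 and the proof of Theorem 1.2(i), the monotone MLE from both samples has error of exact order $n^{-2/5}$.

### 1.3. An Overview of the Approach

The difference between the two estimators is driven by the bias $b$ of a weighted Grenander estimator. With $h=n^{-1/3}$ and $\kappa=\min(\alpha,\beta)$, this bias is $O(h^{1+\kappa})$ at interior points. It also oscillates, and the rates depend on how much of it cancels upon integration.

There are two sources of cancellation. One is that taking a concave majorant preserves mass. The other is an identity for the location of the maximum of Brownian motion with drift. The first gives the general upper bound, and the second gives the improvement for simple designs.

For the lower bounds, we show that $b$ is, to first order, the bias of a kernel smoother with a universal symmetric kernel. A sine oscillation in the logarithm of the pooled weight then produces a cosine oscillation in $b$. Two distinct weights leave enough freedom to put the sine in their sum and the cosine in their ratio. The leading contributions of all frequencies then have the same sign.

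### 1.4. Organization

Section 2 fixes notation and assumptions. Section 3 characterizes the two estimators, and Section 4 studies the bias in a Gaussian model. The upper bounds are proved in Section 5 and the lower bounds in Section 6. Section 7 compares the results with earlier work.

## 2. Notation and Assumptions

For $0<\nu\le1$, let $\mathcal H^\nu$ be the space of $\nu$-Hölder functions on $[0,1]$. Its norm $\|\cdot\|_\nu$ is the sum of the supremum norm and the Hölder seminorm. Let $\mathcal H^0$ be the space of bounded functions.

**Assumptions 2.1.**

(A) $s$ is fixed and $\lambda_{ni}=n_i/n\to\lambda_i>0$ for each $i$.

(B) $g$ is differentiable, $g$ and $-g'$ are bounded away from zero and infinity, and $g'\in\mathcal H^\beta$, where $\beta\in[0,1]$.

(C) Each $w_i$ is positive on $[0,1]$ and belongs to $\mathcal H^\alpha$, where $\alpha\in(0,1]$.

These assumptions are in force throughout, and $n$ is taken large. Positive constants $c,C$ may depend on the model, but not on $n$ or on points of $[0,1]$. Put
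$$h=n^{-1/3},\qquad\kappa=\min(\alpha,\beta),\qquad J=[h^{2/3},1-h^{2/3}],$$
$$v=\sum_i\frac{\lambda_{ni}w_i}{\mu_i},\qquad \pi_i=\frac{\lambda_{ni}w_i}{\mu_iv},\qquad f=vg,\qquad q=\frac1g,\qquad\Lambda=\log\frac{|g'|}{v}.$$
Let $V$ and $F$ be the integrals of $v$ and $f$ from $0$. The pooled empirical distribution function $\mathbb F_n$ has mean $F$. The letter $\varphi$ always denotes one of $1,w_1,\dots,w_s$. For $\theta\in\mathbb R^s$, let $|\theta|=\max_i|\theta_i|$ and $\operatorname{osc}\theta=\max_i\theta_i-\min_i\theta_i$.

Let $H$ be $\mathbb F_n$ or a continuous function with $H(0)=0$, and write $H(l,r]=H(r)-H(l)$. Let $\overline H$ be the least majorant of $H$ that is a concave function of $V$. Its left slope $H^*=d\overline H/dV$ is given by the usual formula
$$H^*(x)=\inf_{l<x}\sup_{r\ge x}\frac{H(l,r]}{V(l,r]}.\tag{2.1}$$
If $\overline H(x)>H(x)$, the *block* at $x$ is the interval $[l,r]$ between the nearest points of contact on either side. The supporting line on this block gives
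$$H(l,r']\le H^*(x)V(l,r'],\qquad H(l',r]\ge H^*(x)V(l',r]\qquad(l'<x<r').\tag{2.2}$$

The map $H\mapsto\overline H$ does not increase supremum distances. For continuous functions, it does not increase distances in total variation either:
$$\mathrm{TV}(\overline H_1-\overline H_2)\le\mathrm{TV}(H_1-H_2).\tag{2.3}$$
Indeed, if $H_1-H_2$ is nondecreasing, then $H_1^*\ge H_2^*$ by (2.1), so both sides equal $(H_1-H_2)(1)$. The general case follows from the Jordan decomposition and the triangle inequality. This way of deriving nonexpansiveness from order preservation, used again in Section 5, is that of Crandall and Tartar (1980).

## 3. Characterization of the Two Estimators

For $\theta\in\mathbb R^s$, let $v_\theta=v\sum_i\pi_ie^{-\theta_i}$, with integral $V_\theta$. Let $\tilde g_\theta$ be the slope (2.1) of $\mathbb F_n$ with $V_\theta$ in place of $V$. Define two families of measures:
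$$\hat Q_\theta(dx)=\tilde g_\theta(x)\,dx,\qquad \check Q_\theta(dx)=\frac{\mathbb F_n(dx)}{v_\theta(x)}.$$
We write $Q_\theta$ for either family. By (2.1) and the definitions,
$$\theta\le\theta'\ \Longrightarrow\ Q_\theta\le Q_{\theta'},\qquad Q_{\theta+t\mathbf 1}=e^tQ_\theta.\tag{3.1}$$

**Lemma 3.1.** *Let $\hat\theta_i=\log(\hat\mu_i/\mu_i)$ and $\check\theta_i=\log(\check\mu_i/\mu_i)$. Then $\hat G_n$ and $\check G_n$ are the distribution functions of $\hat Q_{\hat\theta}$ and $\check Q_{\check\theta}$.*

*Proof.* For $\check G_n$, these are Vardi's likelihood equations.

A monotone MLE exists because, as in Section 3.1 of Chan et al. (2018), the maximization reduces to a compact set of step functions. Concavity of the logarithm gives, for every nonzero integrable decreasing $k\ge0$,
$$n^{-1}\log L_n(k)\ge\int\log k\,d\mathbb F_n-\int v_{\hat\theta}k+1-\sum_i\lambda_{ni}\log\hat\mu_i,$$
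with equality at $k=\hat g_n$. Since $L_n$ is invariant under rescaling of $k$, the function $\hat g_n$ maximizes the right side. In the coordinate $V_{\hat\theta}$ this is Grenander's problem, whose solution is $\tilde g_{\hat\theta}$. ∎

**Lemma 3.2.** *Let $\epsilon_n\to0$. For either family, uniformly in $x\in[0,1]$ and $|\theta|\le\epsilon_n$,*
$$\int_0^x\varphi\,d(Q_\theta-Q_0)=\sum_j\theta_j\int_0^x\varphi\pi_jg+|\theta|\,o_p(1).$$

*Proof.* For $\check Q$, use $v/v_\theta=1+\sum_j\theta_j\pi_j+O(|\theta|^2)$, the convergence $\|\mathbb F_n-F\|_\infty\to_p0$, and the equicontinuity of $\varphi\pi_j/v$.

For $\hat Q$, note that $\overline F=F$, so $\|\overline{\mathbb F}_n-F\|_\infty\to_p0$. By monotonicity, $\tilde g_0\to_pg$ locally uniformly on $(0,1)$. The convergence also holds in $L_1$, because $\int v\tilde g_0=\int vg=1$. By (3.1),
$$e^{-|\theta|}\tilde g_0\le\tilde g_\theta\le e^{|\theta|}\tilde g_0.$$
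As $g$ is strictly decreasing, the longest block of $\tilde g_\theta$ has length $o_p(1)$, uniformly in $|\theta|\le\epsilon_n$.

Beyond the largest observation, both slopes vanish. At almost every other $x$, let $[l,r]$ and $[l',r']$ be the blocks for $0$ and $\theta$. By (2.2),
$$\frac{V(l',r]}{V_\theta(l',r]}\le\frac{\tilde g_\theta(x)}{\tilde g_0(x)}\le\frac{V(l,r']}{V_\theta(l,r']}.$$
Both bounds are $1+\sum_j\theta_j\pi_j(x)+|\theta|o_p(1)$, uniformly. Multiply by $\varphi\tilde g_0$ and integrate. ∎

## 4. The Bias in a Gaussian Model

Let $\mathbb B$ be a two-sided standard Brownian motion. On $[0,1]$, define
$$\mathbb X=F+n^{-1/2}\,\mathbb B\circ F,\qquad b=\mathbb E\,\mathbb X^*-g,\qquad D=\mathbb E\,\overline{\mathbb X}-F.$$
Since $\int|\mathbb X^*|\,dV\le3\|\mathbb X\|_\infty$, Fubini's theorem applies and gives
$$D(x)=\int_0^xvb,\qquad D(1)=0.\tag{4.1}$$

### 4.1. Local Expansion

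Fix $x\in(0,1)$. Define the scales
$$\ell=h\Big(\frac{4g}{v\,g'^2}\Big)^{1/3},\qquad \tau=\frac{v|g'|\ell^2}2=\Big(\frac{f\ell}n\Big)^{1/2},$$
with all functions evaluated at $x$. Put $x_z=F^{-1}(F(x)+f(x)\ell z)$, and
$$U(z)=\frac{V(x_z)-V(x)}{v(x)\ell},\qquad Y(z)=\frac{\mathbb X(x_z)-\mathbb X(x)-g(x)\{V(x_z)-V(x)\}}{\tau}.$$
Differentiation gives
$$U'(z)=\frac{g(x)}{g(x_z)}=1+O(h|z|),\qquad Y(z)=W(z)-z^2+P(z).$$
Here $W$ is a two-sided standard Brownian motion, $P(0)=P'(0)=0$, and
$$P''(z)=-2\Big(\frac{a(x_z)}{a(x)}-1\Big)=O\big((h|z|)^\kappa\big),\qquad a=\frac{|g'|}{g^3v}.\tag{4.2}$$
Both $U'$ and $2-P''$ lie in $[c,C]$.

Consider the concave majorant of $Y$ as a function of $U$. Let $\gamma$, $\zeta$ and $[l,r]$ be its value, slope and block at $z=0$. By the law of the iterated logarithm, $0$ is almost surely not a contact point. We have
$$\overline{\mathbb X}(x)-\mathbb X(x)=\tau\gamma,\qquad \mathbb X^*(x)-g(x)=\tfrac12|g'(x)|\ell\zeta.\tag{4.3}$$

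Define $\gamma_0,\zeta_0,l_0,r_0$ in the same way from the ordinary concave majorant of $Y_0(z)=W(z)-z^2$ on $\mathbb R$. Given $W$, let $Z$ be uniform on $[l_0,r_0]$. The law of $Z$ is universal, symmetric and absolutely continuous.

**Lemma 4.1.**

*(i) $0\le D\le Ch^2$ on $[0,1]$, and $\int_{[0,1]\setminus J}|b|\le Ch^{5/3}$.*

*(ii) Uniformly in $x\in J$,*
$$|b(x)|\le Ch^{1+\kappa},\qquad\mathbb E\gamma=\mathbb E\gamma_0+O(h^\kappa),\qquad\mathbb E\sup Y=\mathbb E\sup Y_0+O(h^\kappa).$$

*(iii) $Z$ has moments of all orders. If $0<\kappa<1$, then uniformly in $x\in J$,*
$$b(x)=g'(x)\,\mathbb E\int_0^{\ell(x)Z}\{\Lambda(x+u)-\Lambda(x)\}\,du+o(h^{1+\kappa}),\tag{4.4}$$
*for any uniformly bounded measurable extension of $\Lambda$ to $\mathbb R$.*

*Proof.* (i) The variable $N=\sup_z|W(z)|/(1+|z|)$ has all moments, and
$$Y(z)\le N(1+|z|)-cz^2.\tag{4.5}$$
Hence $0\le\gamma\le\sup Y\le C(1+N)^2$, and $D(x)=\tau\,\mathbb E\gamma\le Ch^2$.

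Since $g+b$ is nonincreasing, $b\le b(x)+Ch$ on $[x,x+h]$. Also $\int_x^{x+h}vb\ge-Ch^2$. So $b(x)\ge-Ch$ for $x\le h^{2/3}$, and
$$\int_0^{h^{2/3}}v|b|\le D(h^{2/3})+Ch^{5/3}.$$
Near the right endpoint, the same argument gives $b\le Ch$ and the same integral bound.

(ii) For $x\in J$, the domain of $Y$ contains $[-c_1h^{-1/3},c_1h^{-1/3}]$ for some $c_1>0$. We choose $c_1$ so small that $x+\ell z\in[0,1]$ on this interval.

The supporting line $\gamma+\zeta U$ dominates $Y$ at $\pm1$, and $Y(\pm1)\ge-2N-C$. Thus $|\zeta|\le C(1+N)^2$. If $z$ is $l$, $r$ or a maximizer of $Y$, then $Y(z)\ge-C|\zeta||z|$, and (4.5) gives $|z|\le C(1+N)^2$. Consequently $\gamma$, $|\zeta|$, $\sup Y$, $|l|$, $r$ and the moduli of the maximizers are all at most
$$R=C_1(1+N)^2,$$
for a constant $C_1\ge1$. The same holds for $Y_0$. In particular, $|Z|\le R$.

The event $E=\{R\le c_1h^{-1/3}\}$ fails with probability $O(h^k)$ for every $k$. By the Cauchy–Schwarz inequality, its complement is negligible in all the expectations below. On $E$, define on $[-R,R]$ the nonnegative functions
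$$\Phi(z)=\gamma+\zeta U(z)-Y(z),\qquad\Phi_0(z)=\gamma_0+\zeta_0z-Y_0(z).$$
Then
$$\Phi(z)-\Phi_0(z)=\gamma-\gamma_0+(\zeta-\zeta_0)z-P(z)+\zeta\{U(z)-z\}.$$
This difference is nonpositive at $l$ and $r$, and nonnegative at $l_0$ and $r_0$. Its last term has derivative $O(hR^2)$. Taking increments over $[l,r_0]$ and $[l_0,r]$, we obtain
$$\frac{P(l,r_0]}{r_0-l}-ChR^2\le\zeta-\zeta_0\le\frac{P(l_0,r]}{r-l_0}+ChR^2.\tag{4.6}$$
By (4.2), $|\zeta-\zeta_0|\le Ch^\kappa R^2$. Evaluating the difference at $r$ and $r_0$ then gives
$$|\gamma-\gamma_0|+\sup_{[-R,R]}|\Phi-\Phi_0|\le Ch^\kappa R^3.\tag{4.7}$$
Also $|\sup Y-\sup Y_0|\le\sup_{[-R,R]}|P|\le Ch^\kappa R^3$. Reflection symmetry gives $\mathbb E\zeta_0=0$, so (ii) follows from (4.3).

(iii) We first check that $\Phi_0$ almost surely has no zeros other than $l_0$ and $r_0$. Suppose it has three. Choose a closed rational interval $I$ around the middle zero, inside an open rational interval $I'$ that excludes the other two. Let $M$ be the concave majorant of the restriction of $Y_0$ to $\mathbb R\setminus I'$. Then $\max_I(Y_0-M)=0$.

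For fixed $I$ and $I'$, this maximum increases by $t$ if we add to $W$ a smooth function equal to $t$ on $I$ and to $0$ outside $I'$. It is unaffected by adding a constant to $W$. By the Cameron–Martin theorem, its law is equivalent to each of its translates, and so has no atoms. The claim follows.

By (4.7), $\Phi_0(l)$ and $\Phi_0(r)$ are at most $Ch^\kappa R^3$, and $l<0<r$. Continuity of $\Phi_0$ gives
$$|l-l_0|+|r-r_0|\le e(W,h),$$
where the functional $e$ does not depend on $x$, is at most $4R$, and tends to $0$ almost surely as $h\to0$. The average of $P'$ over an interval is Lipschitz in the endpoints, with constant $\sup_{[-R,R]}|P''|\le Ch^\kappa R$. So (4.6) and dominated convergence yield
$$\mathbb E\zeta=\mathbb E[P'(Z);E]+o(h^\kappa).$$

Finally, $x_z=x+\ell z+O((h|z|)^{1+\alpha})$, and $\log a-\Lambda$ is Lipschitz. Hence (4.2) gives
$$P''(z)=-2\{\Lambda(x+\ell z)-\Lambda(x)\}+O\big((h|z|)^{\kappa'}\big),$$
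with $\kappa'=\min\{1,\kappa(1+\alpha)\}>\kappa$. Integrate from $0$ to $Z$ and use (4.3). ∎

### 4.2. Two Cancellation Properties

**Lemma 4.2.** *For $\omega=v$ and for $\omega=q'$,*
$$\Big|\int_x^{x'}\omega b\Big|\le Ch^2|x'-x|^\kappa\qquad(x,x'\in J).$$

*Proof.* If $|x'-x|\le h$, this follows from Lemma 4.1(ii). Assume $x'>x+h$. The function $\tau/h^2$ is bounded in $\mathcal H^\kappa$, and $D=\tau\,\mathbb E\gamma_0+O(h^{2+\kappa})$ on $J$. By (4.1), this proves the case $\omega=v$. We treat $\omega=q'$ in two steps.

*Step 1.* For $y\in g(J)$, let $\xi(y)$ be the smallest maximizer of $\mathbb X-yV$. We claim that, uniformly in $y$,
$$\mathbb E\,q(\xi(y))=1/y+O(h^3).\tag{4.8}$$
This is a Gaussian counterpart of an exact finite-sample identity of Soloff, Xiang and Fithian (2024, Theorem 1).

In the variable $t=F(u)$, the process $\mathbb X-yV$ equals $n^{-1/2}\mathbb B(t)+\Gamma(t)$, where
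$$\Gamma'(t)=1-y\,q(F^{-1}(t)),\qquad-C\le\Gamma''\le-c.$$
Extend $\Gamma$ to a continuously differentiable function on $\mathbb R$ with the same curvature bounds. Let $T$ be the smallest maximizer of the extended process. Since $\mathbb B$ has centered stationary increments,
$$\mathbb E\max_t\{n^{-1/2}\mathbb B(t)+\Gamma(t+u)\}$$
does not depend on $u$. Evaluating at $t=T$, we get, for all real $u$,
$$0\ge\mathbb E\{\Gamma(T+u)-\Gamma(T)\}\ge u\,\mathbb E\Gamma'(T)-Cu^2.$$
Therefore $\mathbb E\Gamma'(T)=0$.

The bound (4.5), applied at $g^{-1}(y)$, also holds for the extended process. It shows that $T$ is within $ChR$ of $F(g^{-1}(y))$. Thus $|\Gamma'(T)|\le ChR$, and $T=F(\xi(y))$ except with probability $O(h^k)$ for every $k$. This proves (4.8).

*Step 2.* Put $K(u,y)=1(\mathbb X^*(u)>y)-1(g(u)>y)$. Then
$$\int_{\mathbb R} K(u,y)\,dy=\mathbb X^*(u)-g(u),\qquad\int_0^1K(u,y)\,dq(u)=q(\xi(y))-\frac1y,$$
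the second identity holding for $y\in g(J)$. Define
$$j(x)=\iint K(u,y)\{1(u>x)-1(y<g(x))\}\,dq(u)\,dy.$$
By Fubini's theorem,
$$\int_x^{x'}(\mathbb X^*-g)\,dq=\int_{g(x')}^{g(x)}\Big(q(\xi(y))-\frac1y\Big)dy+j(x)-j(x').\tag{4.9}$$

The factor in braces in the definition of $j$ is $1$ on $\{u>x,\ y\ge g(x)\}$, is $-1$ on $\{u\le x,\ y<g(x)\}$, and vanishes elsewhere. Hence
$$j(x)=\int_x^1(\mathbb X^*-g(x))_+\,dq+\int_0^x(g(x)-\mathbb X^*)_+\,dq.$$
With $dV$ in place of $dq$, this sum is the rise of $\overline{\mathbb X}-g(x)V$ from $x$ to its maximum, namely $\tau(\sup Y-\gamma)$. The integrands vanish at distances greater than $ChR$ from $x$, and $q'/v$ is bounded in $\mathcal H^\kappa$. By Lemma 4.1(ii),
$$\mathbb Ej(x)=\frac{q'(x)\tau(x)}{v(x)}\,\mathbb E(\sup Y_0-\gamma_0)+O(h^{2+\kappa}).$$
The leading term, divided by $h^2$, is bounded in $\mathcal H^\kappa$. Take expectations in (4.9) and apply (4.8). ∎

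**Proposition 4.3.** *Let $\nu>0$, $\nu+\kappa<1$ and $\omega\in\{v,q'\}$. For every $\psi\in\mathcal H^\nu$ and every interval $I\subset J$,*
$$\Big|\int_I\psi\,\omega b\Big|\le C\|\psi\|_\nu\,h^{1+\kappa+\nu}.$$

*Proof.* We use the refinement argument of Young (1936), stopped at scale $h$. Assume $\|\psi\|_\nu=1$. Divide $I$ into $2^k$ equal parts, and let $\psi_k$ be the step function that agrees with $\psi$ at their left endpoints. Lemma 4.2 gives
$$\Big|\int_I\psi_0\,\omega b\Big|\le Ch^2,\qquad\Big|\int_I(\psi_{k+1}-\psi_k)\,\omega b\Big|\le Ch^2\,2^{k(1-\nu-\kappa)}.$$
Summed up to the first $k$ with $2^{-k}\le h$, these terms give $O(h^{1+\kappa+\nu})$. For that $k$ we have $|\psi-\psi_k|\le h^\nu$, and Lemma 4.1(ii) bounds the remainder. ∎

## 5. Rates of Convergence of the Monotone MLE

### 5.1. Transfer to the Empirical Distribution

**Lemma 5.1.** *Uniformly in $x\in\{0,1/n,\dots,1\}$,*
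$$\int_0^x\varphi\,d(\hat Q_0-\check Q_0)=\int_0^x\varphi b+o_p(n^{-1/2}).$$

*Proof.* Let $F_i$ be the distribution function of $f_i$. By Komlós, Major and Tusnády (1975), we may construct the samples together with independent Brownian motions $B_i$ so that the $i$th empirical distribution function is uniformly within $O_p(n^{-1}\log n)$ of
$$F_i+n_i^{-1/2}\{B_i\circ F_i-B_i(1)F_i\}.$$
The process $\sum_i\lambda_{ni}^{1/2}B_i\circ F_i$ has the form $\mathbb B\circ F$. Put
$$\mathbb X^0=\mathbb X-n^{-1/2}\sum_i\lambda_{ni}^{1/2}B_i(1)F_i.$$
Then $e_n=\|\mathbb F_n-\mathbb X^0\|_\infty=O_p(n^{-1}\log n)$. We need two crude bounds:
$$\|\overline{\mathbb F}_n-\mathbb F_n\|_\infty=O_p(n^{-3/5}),\qquad\mathrm{TV}(\overline{\mathbb F}_n-\overline{\mathbb X})=O_p(n^{-1/2}\log n).\tag{5.1}$$

For the first, note that $\|\mathbb X^0-F\|_{1/3}=O_p(n^{-1/2})$ and
$$F(u)-F(x)-g(x)\{V(u)-V(x)\}\le-c(u-x)^2.$$
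Majorizing $\mathbb X^0$ by a line of slope $g(x)$ gives, for every $x$,
$$\overline{\mathbb X^0}(x)-\mathbb X^0(x)\le\sup_{t\ge0}\{\|\mathbb X^0-F\|_{1/3}\,t^{1/3}-ct^2\}=O_p(n^{-3/5}).$$
Passing to $\mathbb F_n$ costs at most $2e_n$.

For the second, regard $K_1=\overline{\mathbb X^0}$ and $K_2=\overline{\mathbb F}_n$ as concave functions of $u\in[0,V(1)]$. They agree at both endpoints and differ by at most $e_n$, and $K_2'\ge0$. For $u>t=n^{-1/2}$, concavity gives $K_1'(u)\le K_2'(u-t)+2e_n/t$. Also $\int_0^t(K_1')_+\le K_2(t)+e_n$. Therefore
$$\tfrac12\mathrm{TV}(K_1-K_2)=\int(K_1'-K_2')_+\le2K_2(t)+Ce_n/t.$$
Here $K_2(t)\le Ct+\|\mathbb F_n-F\|_\infty=O_p(n^{-1/2})$. By (2.3), replacing $\mathbb X^0$ with $\mathbb X$ costs $O_p(n^{-1/2})$. This proves (5.1).

The error in the lemma equals $\int_0^x\psi\,d(\overline{\mathbb F}_n-\mathbb F_n-D)$, where $\psi=\varphi/v$. Linear interpolation on a mesh of order $n^{-1/10}$ gives $\psi=\psi_1+\psi_2$, with $\psi_1$ bounded and
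$$\|\psi_1'\|_\infty\le Cn^{(1-\alpha)/10},\qquad\|\psi_2\|_\infty\le Cn^{-\alpha/10}.$$
Integration by parts, (5.1) and Lemma 4.1(i) show that $\psi_1$ contributes $O_p(n^{-1/2-\alpha/10})$. For $\psi_2$, write
$$\overline{\mathbb F}_n-\mathbb F_n-D=(\overline{\mathbb F}_n-\overline{\mathbb X})+(\overline{\mathbb X}-\mathbb E\overline{\mathbb X})-(\mathbb F_n-F).$$

Each of the three terms contributes $O_p(n^{-1/2-\alpha/10}\log n)$, uniformly on the grid. For the first, this follows from (5.1). For the third, use Hoeffding's inequality and a union bound. For the second, (2.3) shows that adding an absolutely continuous function $k$ to $\mathbb B$ changes $\int_0^x\psi_2\,d\overline{\mathbb X}$ by at most $n^{-1/2}\|\psi_2\|_\infty\|k'\|_{L_2[0,1]}$. By Gaussian concentration, this integral is sub-Gaussian about its mean with variance factor $\|\psi_2\|_\infty^2/n$. A union bound completes the proof. ∎

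### 5.2. Expansion of the Estimators

Let $A$ be the $s\times s$ matrix with entries $A_{ij}=\int\pi_jf_i$. It is stochastic and its entries are bounded away from zero, so
$$\operatorname{osc}(A\theta)\le(1-c)\operatorname{osc}\theta.\tag{5.2}$$
Put
$$\Delta=\hat\theta-\check\theta,\qquad\delta_n=n^{-1/2}+\max_\varphi\sup_x\Big|\int_0^x\varphi b\Big|.$$
Lemma 4.1 shows that $\delta_n\to0$. Since $\hat\mu_i,\check\mu_i\in[c,C]$, we also have $c|\Delta|\le d_n^\mu\le C|\Delta|$.

**Proposition 5.2.** *We have $|\hat\theta|+|\check\theta|=O_p(\delta_n)$. Moreover, for each $i$ and uniformly in $x\in[0,1]$,*
$$\Delta_i-(A\Delta)_i=\frac1{\mu_i}\int_0^1w_ib+o_p(\delta_n),\tag{5.3}$$
$$\hat G_n(x)-\check G_n(x)=\int_0^xb+\sum_j\Delta_j\int_0^x\pi_jg+o_p(\delta_n).\tag{5.4}$$

*Proof.* Fix either family, and let $\Psi_i(\theta)=\log(\mu_i^{-1}\int w_i\,dQ_\theta)$. By Lemma 3.1, the corresponding estimate $\theta^\circ\in\{\hat\theta,\check\theta\}$ is a fixed point of $\Psi$. Chebyshev's inequality and Lemma 5.1 give
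$$\int\varphi\,dQ_0=\int\varphi g+O_p(\delta_n).$$
Thus $\Psi(0)=O_p(\delta_n)$. By Lemma 3.2, uniformly for $|\theta|\le\delta_n^{1/2}$,
$$\Psi(\theta)=\Psi(0)+A\theta+|\theta|\,o_p(1).\tag{5.5}$$

By (3.1), $\Psi$ preserves order and commutes with adding constants. Hence
$$\operatorname{osc}\{\Psi(\theta)-\Psi(\theta')\}\le\operatorname{osc}(\theta-\theta')$$
for all $\theta,\theta'$. The vector $\theta=\theta^\circ-(\min_i\theta_i^\circ)\mathbf 1$ is also a fixed point, and $|\theta|=\operatorname{osc}\theta$. Let $t=\min(1,\delta_n^{1/2}/|\theta|)$. Then
$$|\theta|=\operatorname{osc}\Psi(\theta)\le\operatorname{osc}\Psi(t\theta)+(1-t)|\theta|.$$
By (5.2) and (5.5),
$$t|\theta|\le O_p(\delta_n)+(1-c+o_p(1))\,t|\theta|.$$
So $\min(|\theta|,\delta_n^{1/2})=O_p(\delta_n)$, which forces $|\theta|=O_p(\delta_n)$. Since $Q_{\theta^\circ}$ has mass one and $Q_\theta$ has mass $1+O_p(\delta_n)$, (3.1) gives $|\theta^\circ|=O_p(\delta_n)$.

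Now apply (5.5) at $\theta^\circ$ for each family, subtract, and use Lemma 5.1. This yields (5.3). Lemmas 3.2 and 5.1 with $\varphi=1$ yield (5.4) on the grid. Over each grid cell, $\check G_n$ increases by $O_p(n^{-1}\log n)$ uniformly, and $\int|b|=o(n^{-1/2})$ by Lemma 4.1. Monotonicity of $\hat G_n$ therefore extends (5.4) to all $x$. ∎

*Proof of Theorem 1.1.* If $\rho\ge1$, multiply $\alpha$ and $\beta$ by a common factor to make $1/2<\rho<1$. We may thus assume $\rho<1$. We claim that
$$\max_\varphi\sup_x\Big|\int_0^x\varphi b\Big|\le C(h^{1+\rho}+h^{5/3}).\tag{5.6}$$
Lemma 4.1(i) handles the part of each integral outside $J$. If $\rho=\alpha+\kappa$, apply Proposition 4.3 with $\omega=v$, $\psi=\varphi/v$ and $\nu=\alpha$.

The remaining case is a simple design with $\alpha<\beta$. Here each $\varphi$ is a linear combination of $1$ and $v$ with bounded coefficients. The integral of $vb$ is $O(h^2)$ by (4.1). For the integral of $b$, apply Proposition 4.3 with $\omega=q'$, $\psi=1/q'$ and $\nu=\beta$. This proves (5.6).

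Note that $n^{-1/2}=h^{3/2}$. If $\rho\le1/2$, then $\delta_n=O(h^{1+\rho})$, and Proposition 5.2 gives the result.

If $\rho>1/2$, the right side of (5.6) is $o(n^{-1/2})$. Then (5.2) and (5.3) give $\operatorname{osc}\Delta=o_p(n^{-1/2})$. At $x=1$, (5.4) says that a convex combination of the $\Delta_j$ is $o_p(n^{-1/2})$. Hence $|\Delta|=o_p(n^{-1/2})$, and (5.4) gives the same bound for $d_n^G$. ∎

## 6. Sharpness of the Rates

### 6.1. The Bias Produced by a Weierstrass Function

**Lemma 6.1.** *Let $\kappa,\nu>0$ with $\kappa+\nu<1$, and let $\omega\in\{v,q'\}$. Let $\eta\ge0$ be Lipschitz and not identically zero. Suppose that, for some $\epsilon_n\to0$ and $\kappa'>\kappa$,*
$$|(\Lambda-\mathsf S_\kappa)(x)-(\Lambda-\mathsf S_\kappa)(x')|\le\epsilon_n|x-x'|^\kappa+C|x-x'|^{\kappa'}\tag{6.1}$$
*on $[0,1]$. Then, for all large $n$,*
$$\int_J\eta\,\mathsf C_\nu\,\omega b\le-c\,h^{1+\kappa+\nu}.$$

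*Proof.* Let $m(t)=1-\mathbb E\cos(tZ)$. This function is Lipschitz, and $0<m(t)\le C\min(1,t^2)$ for $t>0$. Strict positivity holds because $Z$ has a density. Put $t_k=2^kh$ and $\ell_1=\ell/h$. The functions $\ell_1$, $\omega$ and $|g'|$ take values in $[c,C]$ and are equicontinuous as $n$ varies.

By (6.1), we may replace $\Lambda$ by $\mathsf S_\kappa$ in (4.4). Integrating term by term and using the symmetry of $Z$, we obtain, uniformly on $J$,
$$h^{-1-\kappa}b(x)=-|g'(x)|\sum_{k\ge0}t_k^{-1-\kappa}\,m(t_k\ell_1(x))\cos(2^kx)+o(1).\tag{6.2}$$
The $k$th term is at most $C\min(t_k^{1-\kappa},t_k^{-1-\kappa})$ in modulus. So the series can be truncated to a compact range of $t_k$ with arbitrarily small error, uniformly in $n$.

Define
$$I_j=h^{-1-\kappa}\int_J\eta(x)\omega(x)b(x)\cos(2^jx)\,dx.$$
The integral in the lemma equals $h^{1+\kappa+\nu}\sum_{j\ge0}t_j^{-\nu}I_j$.

Fix $L\ge2$, and first let $t_j\in[1/L,L]$. All the frequencies $2^j\pm2^k$ have modulus at least $2^{j-1}\to\infty$, except for the difference with $k=j$. The Riemann–Lebesgue lemma holds uniformly over bounded equicontinuous families, so (6.2) gives
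$$I_j=-\tfrac12\,t_j^{-1-\kappa}\int_0^1\eta\,\omega\,|g'|\,m(t_j\ell_1)+o(1).$$
There are boundedly many such $j$, and all the leading terms are negative. One of them has $t_j\in[1,2)$. Hence these indices contribute at most $-2c+o(1)$ to $\sum_jt_j^{-\nu}I_j$, with $c>0$ independent of $L$.

For $t_j>L$, Lemma 4.1(ii) gives $|I_j|\le C$. For $t_j<1/L$, choose $\nu'\in(\nu,1-\kappa)$. Since $\|\eta\cos(2^j\cdot)\|_{\nu'}\le C2^{j\nu'}$, Proposition 4.3 gives $|I_j|\le Ct_j^{\nu'}$. The remaining indices therefore contribute at most $C(L^{-\nu}+L^{\nu-\nu'})$ in modulus. Take $L$ large. ∎

### 6.2. Construction of the Examples

*Proof of Theorem 1.2(i).* Here $\kappa=\alpha$. Let $\mathsf C=\mathsf C_\alpha-c_0$, with $c_0$ chosen so that $\int e^{-\mathsf S_\alpha}\mathsf C\,g=0$. For $\varepsilon>0$ small enough to ensure positivity, set
$$w_1=e^{-\mathsf S_\alpha}\Big(1+\frac{\varepsilon\mathsf C}{\lambda_1}\Big),\qquad w_2=\dots=w_s=e^{-\mathsf S_\alpha}\Big(1-\frac{\varepsilon\mathsf C}{1-\lambda_1}\Big).$$
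All the $\mu_i$ equal $\mu=\int e^{-\mathsf S_\alpha}g$, and
$$v=\mu^{-1}e^{-\mathsf S_\alpha}(1+u_n\mathsf C)$$
for numbers $u_n\to0$. Since $\log|g'|\in\mathcal H^\beta$ with $\beta>\alpha$, condition (6.1) holds. Moreover,
$$\frac{w_1}{\mu v}=1-\frac{\varepsilon c_0}{\lambda_1}+\frac\varepsilon{\lambda_1}\mathsf C_\alpha+\psi_n,\qquad\|\psi_n\|_\alpha\to0.$$

Integrate this identity against $vb$. The constant contributes zero by (4.1). For the other terms, the region outside $J$ contributes $O(h^{5/3})=o(h^{1+2\alpha})$. On $J$, the term $\psi_n$ contributes $o(h^{1+2\alpha})$ by Proposition 4.3. Lemma 6.1 with $\eta=1$ now gives
$$\mu^{-1}\int_0^1w_1b\le-c\,h^{1+2\alpha}.$$

By (5.6), $\delta_n=O(h^{1+2\alpha})$. Since $\Delta_2=\dots=\Delta_s$, the left side of (5.3) for $i=1$ is $(1-A_{11})(\Delta_1-\Delta_2)$. Hence, with probability tending to one,
$$|\Delta_1-\Delta_2|\ge c\,h^{1+2\alpha}.\tag{6.3}$$
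This is the bound for $d_n^\mu$.

Next apply Proposition 4.3 with $\omega=q'$, $\psi=1/q'$ and $\nu=\min(\beta,1/2)>\alpha$. It gives $\sup_x|\int_0^xb|=o(h^{1+2\alpha})$. So (5.4) becomes
$$\hat G_n(x)-\check G_n(x)=\Delta_2G(x)+(\Delta_1-\Delta_2)\int_0^x\pi_1g+o_p(h^{1+2\alpha}).$$
The function $\pi_1$ converges uniformly to the nonconstant function $\lambda_1+\varepsilon\mathsf C$. Thus $x\mapsto\int_0^x\pi_1g$ stays at a positive supremum distance from the multiples of $G$. The bound for $d_n^G$ follows from (6.3). ∎

*Proof of Theorem 1.2(ii).* Let $\eta(x)=(x-1/2)_+$, let $\varepsilon>0$ be small, and take all the weights equal to one function $w$. In each case below, $c_2$ normalizes $g$.

If $\beta\le\alpha$, take $\omega=v$, $\nu=\alpha$, and
$$w=\frac1{1+\varepsilon\eta\mathsf C_\alpha},\qquad g(x)=c_2\Big(1+\int_x^1we^{\mathsf S_\beta}\Big).$$
If $\alpha<\beta$, take $\omega=q'$, $\nu=\beta$, and
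$$\frac1{g(x)}=c_2\Big(1+\int_0^x\frac1{1+\varepsilon\eta\mathsf C_\beta}\Big),\qquad w=|g'|e^{-\mathsf S_\alpha}.$$

In both cases Assumptions 2.1 hold, $\kappa+\nu=\alpha+\beta$, and $\Lambda-\mathsf S_\kappa$ is constant. Also, for a constant $c_3>0$,
$$1=c_3(1+\varepsilon\eta\mathsf C_\nu)\,\omega.$$
Lemmas 4.1(i) and 4.2 give $\sup_x|\int_0^x\omega b|=O(h^{5/3})$. Since $\eta$ vanishes on $[0,1/2]$, this and Lemma 6.1 yield
$$\int_0^{1/2}b=O(h^{5/3}),\qquad\int_0^1b\le-c\,h^{1+\alpha+\beta}.$$

All the $\Delta_j$ are equal, and $\delta_n=O(h^{1+\alpha+\beta})$ by (5.6). Equation (5.4) at $x=1$ and at $x=1/2$ gives
$$\Delta_1=-\int_0^1b+o_p(h^{1+\alpha+\beta}),\qquad(\hat G_n-\check G_n)(\tfrac12)=\Delta_1G(\tfrac12)+o_p(h^{1+\alpha+\beta}).$$
Both lower bounds follow. ∎

*Proof of Corollary 1.3.* The stated conditions give $\rho\ge1/2$, so sufficiency follows from Theorem 1.1 and (1.1). If $s\ge2$ and $\alpha<1/4$, apply Theorem 1.2(i) to a positive, strictly decreasing linear density. If $\alpha+\beta<1/2$, apply Theorem 1.2(ii) with $\beta$ replaced by a number in $(\beta,1/2-\alpha)$. In each case $\sqrt n\min(d_n^\mu,d_n^G)\to\infty$ in probability, and (1.1) completes the proof. ∎

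## 7. Discussion

### 7.1. Comparison with Earlier Work

1. *Biased sampling.* Chan et al. (2018) obtain the $\sqrt n$-rate by inserting Lipschitz functions of $\hat g_n$ into the optimality conditions. Theorem 1.1 gives it under the weakest possible Hölder conditions. The same authors (2021) showed that $\hat g_n$ is asymptotically equivalent to the slope of the ordinary concave majorant of $\check G_n$. That majorant is always $\sqrt n$-consistent for $G$, by (1.1) and the inequality of Marshall (1970). In our examples with $\rho<1/2$, the two procedures therefore estimate $G$ at different rates.

2. *Functionals of the Grenander estimator.* For $\rho>1/2$, Theorem 1.1 is a result of the type proved by Kiefer and Wolfowitz (1976). For an unbiased sample, Jankowski (2014) studied linear functionals, and Söhl (2015) proved uniform central limit theorems over Hölder balls of exponent above $1/2$. There the integrand does not affect the estimator. A weight function affects the estimator and also serves as the integrand, which is why its exponent counts twice in $2\alpha$. For kernel estimators, it is known that smoothness of the integrand reduces the bias of a linear functional; see Bickel and Ritov (2003).

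3. *Pointwise bias.* Dai, Song, Barber and Raskutti (2020) found the worst-case pointwise bias of isotonic regression up to logarithmic factors, with lower bounds from signals chosen for each $n$. Their upper bound also compares the problem with a symmetric Gaussian one, and Lemma 4.1(ii) is a logarithm-free analogue in our setting. Pointwise bounds alone would not give the thresholds found here. These require the cancellations in Lemma 4.2 and the signed expansion (4.4).

### 7.2. Concluding Remarks

The lower bounds concern the monotone MLE. They are not minimax bounds, since Vardi's estimator retains the $\sqrt n$-rate in every model considered. In the boundary examples with $\rho=1/2$, the monotone MLE is $\sqrt n$-consistent but is not asymptotically equivalent to Vardi's estimator. For $\beta=0$ and $\alpha<1/2$, Theorem 1.2(ii) shows that the exponent in Theorem 1.1 cannot be increased, but we do not claim that a single model attains it.

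The loss is too small to appear on the pointwise scale. By (3.1), Proposition 5.2 and (5.6), $\hat g_n=\tilde g_0\{1+o_p(n^{-1/3})\}$ uniformly, for every $\alpha>0$. Thus $\hat g_n$ agrees to first order with the estimator that uses the true normalizing constants, even when its own estimates of those constants converge slowly.
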